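# The Exact Order of Regularized Newton Methods with Corrections for Convex Problems under a Source Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much correction steps can accelerate a Newton-type method when no error bound is available. The objective is convex with Lipschitz third derivative. The starting point satisfies a source condition $x_0-x^*=\nabla^2f(x^*)^\nu w$, where $\nu$ and bounds on the Lipschitz constant, $\|w\|$ and $\|\nabla^2 f(x^*)\|$ are known. An iteration consists of one round of gradient and Hessian evaluations and $m-1$ correction rounds with gradients only. The number of points in a round is independent of the dimension. For every $\nu>1/2$ and $m\ge1$, the best order of convergence that a deterministic method can guarantee uniformly in the dimension is exactly
$$2\nu-(2\nu-1)\Big(\frac{2\nu+1}{2\nu+2}\Big)^m .$$
A regularized Newton method with corrections attains it with $\lceil\nu+1/2\rceil$ points per round, and with one point per round if $\nu\le1$ and $m\le2$. At $\nu=1/2$ convergence is still superlinear: the optimal number of iterations for accuracy $\varepsilon$ is asymptotic to $\frac{2}{1-(2/3)^m}\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}$.

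## 1. Introduction

The problem studied here is
$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$
where $f$ is smooth, convex and has a minimizer. We write $g=\nabla f$ and $H=\nabla^2f$, and $\|\cdot\|$ denotes the Euclidean norm and the operator norms it induces.

When $H$ is singular, the Newton equation is usually shifted by a multiple of the identity. With a shift $\lambda$ proportional to $\|g\|$, quadratic convergence holds under a local error bound [2]. Following Fan and Yuan [3], the paper [1] corrects the regularized step $d$ by a second solve:
$$(H+\lambda I)d=-g,\qquad (H+\lambda I)s=-g+\lambda d.\tag{1.2}$$
It then evaluates the gradient at $x+s$ and makes another correction with the old Hessian. At a nonsingular solution, $m$ steps with one Hessian give order $m+1$ [4]. Zhou and Chen [5] obtained order three for $m=2$ under a local error bound.

The constants in these results depend on the smallest positive eigenvalue of the Hessian at the solution. This eigenvalue can be arbitrarily small. For the test function of [1], for example, it is about $\pi^2/n^2$. This leads to the question: what is a correction step worth when there is no spectral gap?

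In regularization theory, the standard replacement for a gap is the source condition
$$x_0-x^*=H(x^*)^\nu w,\qquad \|w\|\le\rho,\tag{1.3}$$
where $x^*$ is a minimizer. Since $H(x^*)$ annihilates $y-x^*$ for every minimizer $y$, the point $x^*$ is then the minimizer nearest to $x_0$.

The classical analysis of iteratively regularized Newton methods under such conditions lets the parameter decrease at most geometrically, and gives linear rates [6, 7]. For generalized self-concordant losses, Marteau-Ferey, Bach and Rudi [8] obtain a logarithmic number of Newton steps. Beugnot, Mairal and Rudi [9] use iterated Tikhonov regularization to improve statistical rates for large $\nu$. Second-order oracle bounds without (1.3) are given in [10, 11], and for reused Hessians in [12]. None of these papers determines the order attainable under (1.3).

We use the following model. An *iteration* has $m$ *rounds*. In each round a deterministic method chooses finitely many points, using all earlier answers. It receives $f,g,H$ at these points in the first round, and $f,g$ in the other rounds. The number of points per round may be large, but is bounded independently of $n$. Other computation is free.

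Fix $\nu,\rho$, a bound on $\|H(x^*)\|$ and a Lipschitz constant for $D^3f$, all known to the method. Let $N(\varepsilon)$ be the least number of iterations that guarantees an output within $\varepsilon$ of $x^*$ for all such problems in all dimensions. We prove that, as $\varepsilon\to0$,
$$N(\varepsilon)=\frac{\log\log(1/\varepsilon)}{\log q}+O(1),\quad q=2\nu-(2\nu-1)\Big(\frac{2\nu+1}{2\nu+2}\Big)^m,\qquad\text{if }\nu>\tfrac12,\tag{1.4}$$
$$N(\varepsilon)=\frac{2+o(1)}{1-(2/3)^m}\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)},\qquad\text{if }\nu=\tfrac12.\tag{1.5}$$

Thus each correction adds a geometrically decreasing amount to the order. The classical order $m+1$ is recovered only as $\nu\to\infty$.

**Table 1.** The optimal order $q$.

| | $m=1$ | $m=2$ | $m=3$ | $m\to\infty$ |
|---|---|---|---|---|
| $\nu=1$ | 1.25 | 1.438 | 1.578 | 2 |
| $\nu=2$ | 1.5 | 1.917 | 2.264 | 4 |
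| $\nu=5$ | 1.75 | 2.438 | 3.068 | 10 |
| $\nu\to\infty$ | 2 | 3 | 4 | $\infty$ |

When $1/2<\nu\le1$ and $m\le2$, and when $\nu=1/2$ and $m$ is arbitrary, one point per round suffices. The step is then (1.2) with an anchor at $x_0$:
$$(B+\lambda I)d=-g(x)-\lambda(x-x_0),\qquad (B+\lambda I)s=-g(x)+\lambda d,\tag{1.6}$$
where $B$ is the most recent Hessian. In particular, for $1/2<\nu\le1$ the optimal order for the usual second-order oracle is $(4\nu+1)/(2\nu+2)$.

Several ingredients are borrowed. The anchor is that of Bakushinskii [6], and the correction is a form of iterated Tikhonov regularization [7]. Rapidly decreasing regularization parameters are familiar from Nash–Moser iteration [13]. The lower bounds use the resisting oracle technique of [14].

Section 2 gives the algorithm and proves the upper bounds in (1.4) and (1.5). Section 3 constructs test problems that prove the lower bounds. Section 4 contains concluding remarks.

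## 2. The Algorithm and Its Convergence

Throughout, $\nu\ge1/2$ and
$$\mu=2\nu,\qquad \theta=\frac{\mu+1}{\mu+2},\qquad q=1+(\mu-1)(1-\theta^m),\qquad K=\max\{1,\lceil\nu-\tfrac12\rceil\}.$$
We regard $D^3f(x)[h]$ as a symmetric matrix, so that $D^3f(x)[h]u=D^3f(x)[u]h$.

The minimizer of $f+\frac\tau2\|\cdot-x_0\|^2$ solves $g(x)+\tau(x-x_0)=0$. Our method stores a vector polynomial
$$z(\tau)=x+p(\tau),\qquad p(\tau)=\sum_{j=1}^K\tau^jp_j,$$
whose constant term $x$ approximates $x^*$. Linearizing $g$ at $x$ gives the residual
$$r_z(\tau)=g(x)+H(x)p(\tau)+\tau(z(\tau)-x_0).$$

Let $B=H(\bar x)$ be a stored Hessian and let $\lambda>0$. For a vector polynomial $r$ of degree at most $K+1$, let $Sr$ be the Taylor polynomial of degree $K$ of $(B+\tau I)^{-1}r(\tau)$ at $\tau=\lambda$. If $r=\sum_i\tilde r_i(\tau-\lambda)^i$, then
$$Sr=\sum_{i=0}^Kd_i(\tau-\lambda)^i,\qquad (B+\lambda I)d_i=\tilde r_i-d_{i-1},\quad d_{-1}=0.\tag{2.1}$$
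Clearly $S((B+\tau I)u)=u$ for every polynomial $u$ of degree at most $K$.

Given a stored polynomial $\bar p$, put $T(\tau)=D^3f(\bar x)[\bar p(\tau)]$. The *full step* is
$$z_+=z-S(r_z+Ts),\qquad s=z_+(0)-x,\tag{2.2}$$
which is a linear equation for $s$. The *plain step* drops $T$ and replaces $H(x)$ by $B$. It equals
$$z_+=x-S\big(g(x)+\tau(x-x_0)\big).\tag{2.3}$$
For $K=1$, (2.1) shows that the plain step has $z_+(\lambda)=x+d$ and $z_+(0)=x+s$, with $d,s$ from (1.6).

**Algorithm 2.1**

Step 1. Given $x_0$, a point $y$, $a_0>0$ and $\kappa_0\in(0,1)$, obtain $z$ by a plain step with $x=\bar x=y$ and $\lambda=a_0^2$. Set $k:=0$.

Step 2. Set $y_k=\bar x=z(0)$ and $B=H(\bar x)$. Set $\bar p=z-\bar x$ if $\nu>1$, and $\bar p=0$ otherwise.

Step 3. For $i=1,\dots,m$, put $b_i=a_k\kappa_k^{1-\theta^i}$ and replace $z$ by the result of a step with $\lambda=b_i^2$.

Step 4. Set $a_{k+1}=b_m$, $\kappa_{k+1}=\kappa_k^q$ and $k:=k+1$. Return to Step 2.

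The algorithm has a full version and a plain version, according to the step used in Step 3. With $b_0=a_k$, the numbers $b_i$ decrease and satisfy
$$\kappa_ka_k\le b_i,\qquad b_{i+1}^{\mu+2}=\kappa_ka_k\,b_i^{\mu+1}.\tag{2.4}$$

**Assumption 2.1.** The function $f$ is convex and $C^3$, and $\|D^3f(x)-D^3f(y)\|\le\|x-y\|$ for all $x,y$. It has a minimizer $x^*$ such that $A=H(x^*)$ and $v=x_0-x^*$ satisfy
$$\|A\|\le\Lambda,\qquad v=A^\nu w,\qquad\|w\|\le\rho.$$

The Lipschitz constant has been made equal to one by scaling $f$. Below, $C$ and $c$ denote positive constants depending only on $\nu,m,\rho,\Lambda$.

For $b\ge0$ let $\|u\|_{x,b}=\langle(H(x)+b^2I)u,u\rangle^{1/2}$. For $b>0$ let $\|\cdot\|^*_{x,b}$ be the dual norm. Then $b\|u\|\le\|u\|_{x,b}$ and $\|u\|^*_{x,b}\le\|u\|/b$. We omit $x$ when $x=x^*$. For a polynomial $u=\sum_j\tau^ju_j$, put
$$\|u\|_b=\sum_jb^{2j}\|u_j\|_b,\qquad \|u\|_b^*=\sum_jb^{2j}\|u_j\|_b^*,\qquad |u|_b=\sum_jb^{2j}\|u_j\|.$$
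Both $\|u\|_b$ and $|u|_b$ are nondecreasing in $b$, and $|u|_b\le\|u\|_b/b$.

The first lemma rests on a known consequence of convexity (see [15] and [11, Section 4.1]).

**Lemma 2.1.** *For all $x,y,h,u$ and $b>0$,*
$$\|u\|_{x,0}\le\|u\|_{y,0}+\|x-y\|\|u\|,\qquad \|u\|_{x,b}\le(1+\|x-y\|/b)\|u\|_{y,b},\tag{2.5}$$
$$\|D^3f(y)[h]u\|^*_{y,b}\le\|h\|\,\|u\|_{y,b}/b.\tag{2.6}$$
*If $\|x-y\|\le b$, then*
$$\|(H(x)-H(y))u\|^*_{y,b}\le\frac2b\min\big\{\|x-y\|\,\|u\|_{y,b},\ \|u\|\,\|x-y\|_{y,b}\big\}.\tag{2.7}$$

**Proof.** For all real $\sigma$,
$$0\le\|u\|^2_{y+\sigma h,0}\le\|u\|_{y,0}^2+\sigma\langle D^3f(y)[h]u,u\rangle+\tfrac12\sigma^2\|h\|^2\|u\|^2.$$
The discriminant is therefore nonpositive, so
$$|\langle D^3f(y)[h]u,u\rangle|\le\sqrt2\,\|h\|\|u\|\|u\|_{y,0}\le\|h\|\|u\|_{y,b}^2/b.$$
This gives (2.6), and the choice $\sigma=1$ gives (2.5). Finally, $H(x)-H(y)=D^3f(y)[x-y]+R$ with $\|R\|\le\|x-y\|^2/2$. Hence $\|Ru\|^*_{y,b}\le\|x-y\|\|u\|/2$. Applying (2.6) with the two arguments in either order proves (2.7). ♢

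The point $y$ in Step 1 is found by path following. Call $x$ *$b$-centered* if
$$\|g(x)+b^2(x-x_0)\|^*_{x,b}\le\eta b^2,$$
where $\eta\le1/2$ is a small constant. One evaluation of $g$ and $H$ tests this condition.

**Lemma 2.2.** *The constant $\eta$ can be chosen so that the following hold.*

*(i) If $x$ is $b$-centered, then $\|x-x^*\|_b\le Cb^2$. In particular $\|x-x^*\|\le Cb$.*

*(ii) If $x$ is $b$-centered and $(1-\eta)b^2\le\lambda\le b^2$, then $x+d$ is $\sqrt\lambda$-centered, where $d$ is given by (1.6) with $B=H(x)$.*

*(iii) The point $x_0$ is $b$-centered for all $b\ge C$.*

**Proof.** We have $v=A^{1/2}w'$ with $\|w'\|\le\rho':=\rho\Lambda^{\nu-1/2}$. The constants in the proofs of (i) and (ii) do not depend on $\eta$.

(i) Let $\hat x$ solve $g(\hat x)+b^2(\hat x-x_0)=0$. Put $e=\hat x-x^*$ and $\alpha=\|A^{1/2}e\|$. Then
$$\langle g(\hat x),e\rangle+b^2\|e\|^2=b^2\langle v,e\rangle\le b^2\rho'\alpha,$$
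so $\|e\|^2\le\rho'\alpha$. By (2.5),
$$\langle g(\hat x),e\rangle=\int_0^1\|e\|^2_{x^*+\sigma e,0}\,d\sigma\ge\alpha^2\int_0^1(1-\sigma\rho')_+^2\,d\sigma\ge c\alpha^2.$$
Hence $\alpha\le Cb^2$ and $\|e\|_b\le Cb^2$.

Next put $u=\hat x-x$ and $\Delta=\|u\|_{x,b}$. Centeredness and (2.5) give
$$\eta b^2\Delta\ge\int_0^1\|u\|^2_{x+\sigma u,b}\,d\sigma\ge\frac{\Delta^2}{1+\Delta/b^2}.$$
Thus $\Delta\le b^2$ and $\|x-x^*\|\le Cb$. By (2.5) the norms at $x$ and $x^*$ are equivalent, and (i) follows.

(ii) By (i), $\|x-x_0\|_b^*\le\|x-x^*\|/b+\rho'\le C$. Therefore $\|d\|_{x,b}\le C\eta b^2$. The new regularized gradient is $g(x+d)-g(x)-H(x)d$. For small $\eta$, (2.5) and (2.7) bound its dual norm at $x+d$ by $C\eta^2b^2\le\eta\lambda$.

(iii) We have $\|v\|\le\rho\Lambda^\nu$, so (2.5) gives $\|g(x_0)\|\le C$. ♢

We now define the polynomials that the algorithm tracks. Let $\Pi_b$ be the spectral projector of $A$ for the eigenvalues greater than $b^2$. Set
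$$p^b(\tau)=-\sum_{j=1}^K(-\tau)^jA^{-j}\Pi_bv,\qquad z^b=x^*+p^b,\qquad p^\infty=0,$$
where the inverses act on the range of $\Pi_b$. The residual of $z^b$ telescopes:
$$r^b:=r_{z^b}=-\tau(I-\Pi_b)v+(-\tau)^{K+1}A^{-K}\Pi_bv.\tag{2.8}$$
Expand $v=A^{\mu/2}w$ in eigenvectors of $A$ and use $1\le\mu\le2K+1$. For $0<b\le a\le a'\le1$ this gives
$$\|r^b\|_b^*\le2\rho b^{\mu+1},\qquad \|p^b-p^a\|_b\le Cb^2a^{\mu-1},\qquad\|p^b\|_b\le Cb^2,\tag{2.9}$$
$$|p^a-p^{a'}|_b\le C(a')^\mu,\qquad |p^a|_b\le Cb^2a^{\min\{\mu,2\}-2}.\tag{2.10}$$

The next lemma is the main estimate. Apart from the residual $r^b$, a full step contracts the distance to $z^b$.

**Lemma 2.3.** *There are constants $c_0,C_0>0$ with the following property. Let $\lambda=b^2$, $e=x-x^*$ and $\bar e=\bar x-x^*$, and suppose that $\|e\|,\|\bar e\|\le t\le c_0b$.*

*(i) If $|p-\bar p|_b\le t$ and $|\bar p|_b\le c_0b$, then the full step is well defined and*
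$$\|z_+-z^b\|_b\le C_0\Big(\|r^b\|_b^*+\frac tb\|z-z^b\|_b\Big).$$

*(ii) For every $a\in[b,\infty]$, the plain step satisfies*
$$\|z_+-z^b\|_b\le C_0\Big(\|r^b\|_b^*+\frac tb\|e\|_b+\frac tb\|p^b-p^a\|_b+\frac1b|p^a|_b\|\bar e\|_b\Big).$$

**Proof.** By (2.1),
$$\lambda^i\|d_i\|_{\bar x,b}\le\lambda^i\|\tilde r_i\|^*_{\bar x,b}+\lambda^{i-1}\|d_{i-1}\|_{\bar x,b}.$$
Moving the expansion point between $0$ and $\lambda$ changes the weighted sums of coefficient norms by a factor at most $2^{K+1}$. Together with (2.5), this gives $\|Sr\|_b\le C\|r\|_b^*$. Also, by (2.7),
$$\|g(x)-Be\|_b^*=\Big\|\int_0^1(H(x^*+\sigma e)-B)e\,d\sigma\Big\|_b^*\le\frac{4t}b\|e\|_b.\tag{2.11}$$

(i) By (2.6) and the Lipschitz condition,
$$\|Tu\|_b^*\le|\bar p|_b\Big(\frac1b+\frac t{b^2}\Big)\|u\|_b\le2c_0\|u\|_b.$$
For small $c_0$ we get $\|STu\|_b\le\frac12\|u\|_b$, so (2.2) has a unique solution. Put $e_+=z_+(0)-x^*$. Since $s=e_+-e$ and $S((B+\tau I)(z-z^b))=z-z^b$,
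$$z_+-z^b+STe_+=-S\Big(r^b+[g(x)-Be]+(A-B)(p-p^b)+[(H(x)-A)p-Te]\Big).$$
The left side has norm at least $\frac12\|z_+-z^b\|_b$.

On the right, the second and third terms have dual norm at most $C(t/b)\|z-z^b\|_b$, by (2.11) and (2.7). The last term equals $D^3f(x^*)[p-\bar p]e+R$, where
$$|R|_b\le\tfrac12\|e\|^2|p|_b+t\|e\|\,|\bar p|_b\le2c_0bt\|e\|.$$
By (2.6), its dual norm is at most $C(t/b)\|e\|_b$. This proves (i).

(ii) The same calculation gives
$$z_+-z^b=-S\big(r^b+[g(x)-Be]+(B-A)p^b\big).$$
Write $p^b=(p^b-p^a)+p^a$. Apply the first bound in (2.7) to the first part and the second bound to the second part. ♢

This lemma also controls Step 1. Suppose that $y$ is $b'$-centered, with $b'\le ca_0$ and $a_0\le1$. Lemma 2.2 gives $\|y-x^*\|\le Cb'$ and $\|y-x^*\|_{a_0}\le Ca_0b'$. Lemma 2.3(ii) with $a=\infty$, together with (2.9), shows that Step 1 produces $z$ with
$$\|z-z^{a_0}\|_{a_0}\le C_0\|r^{a_0}\|^*_{a_0}+Ca_0b'.\tag{2.12}$$

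**Theorem 2.1.** *Let Assumption 2.1 hold with $\nu>1/2$. There are constants $a_0,\kappa_0,b'$ such that, if $y$ is $b'$-centered, the full version of Algorithm 2.1 is well defined and*
$$\|y_k-x^*\|\le C\,2^{-q^k}\qquad(k\ge0).$$
*The same holds for the plain version if $\nu\le1$ and $\theta^m>1-1/\mu$. This includes $m=1,2$ for every $\nu\in(1/2,1]$.*

*Consequently the upper bound in (1.4) holds with $\lceil\nu+1/2\rceil$ points per round, and with one point per round in the cases covered by the plain version.*

**Proof.** Put $\Gamma=4C_0\rho$. We first choose $\Theta\ge1$ large, then $a_0$ small with $\kappa_0:=\Theta a_0^{\mu-1}\le1/2$, and then $b'$ small. The constants $C$ in the induction below do not depend on these choices. Step 4 preserves the relation $\kappa_k=\Theta a_k^{\mu-1}$.

Fix an iteration and write $a=a_k$. Let $z_i=x_i+p^{(i)}$ be the polynomial after $i$ steps. We claim that
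$$\|z_i-z^{b_i}\|_{b_i}\le\Gamma b_i^{\mu+1}\qquad(0\le i\le m).\tag{2.13}$$
For $k=i=0$ this follows from (2.12) and (2.9). For $k>0$, the case $i=0$ is the case $i=m$ of the previous iteration.

Assume (2.13) up to some $i<m$, and put $b=b_{i+1}$. By (2.4),
$$a^\mu\le b/\Theta,\qquad a^\mu b_i^{\mu+1}/b=b^{\mu+1}/\Theta.\tag{2.14}$$
For $l\le i$, (2.13) gives $\|x_l-x^*\|+|p^{(l)}-p^{b_l}|_b\le\Gamma a^\mu$. We now use (2.10).

- If $\nu>1$, then $\bar p=p^{(0)}$. Hence $|p^{(i)}-\bar p|_b\le Ca^\mu$ and $|\bar p|_b\le\Gamma a^\mu+Cb^2$.
- If $\nu\le1$, then $\bar p=0$ and $|p^{(i)}|_b\le Ca^\mu$.

In both cases Lemma 2.3(i) applies with $t=Ca^\mu$. By (2.9) and (2.13), $\|z_i-z^b\|_b\le Cb_i^{\mu+1}$. Therefore, by (2.14),
$$\|z_{i+1}-z^b\|_b\le C_0(2\rho+C/\Theta)b^{\mu+1}\le3C_0\rho\,b^{\mu+1}.$$
This proves (2.13) for the full version.

For the plain version we use Lemma 2.3(ii). Its first two terms are bounded as above. Since $\mu\le2$ and $\|\bar e\|_b\le\Gamma a^{\mu+1}$, (2.9) and (2.10) bound the other two terms by
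$$Cb\,a^{2\mu-1}\le Cb^{\mu+1}a^{2\mu-1-q\mu},$$
where we used $b\ge b_m\ge a^q$. The last exponent is positive exactly when $\theta^m>1-1/\mu$. In that case these terms are at most $\rho b^{\mu+1}$ for small $a_0$, and (2.13) follows. For $m=2$ the condition reads $\mu^2-\mu-4<0$, which is true for $1<\mu\le2$. It then also holds for $m=1$.

Since $\kappa_k=\kappa_0^{q^k}$, (2.13) gives $\|y_k-x^*\|\le\Gamma a_k^\mu\le\Gamma\kappa_k\le\Gamma2^{-q^k}$.

It remains to count evaluations. Lemma 2.2 produces $y$ from $x_0$ in $O(1)$ iterations. The plain version uses one point per round. In the full version, replace $H(x)p_j$ and $D^3f(\bar x)[\bar p_j]$ by
$$\frac{g(x+hp_j)-g(x)}h\qquad\text{and}\qquad\frac{H(\bar x+h\bar p_j)-B}h .$$
This uses $K+1=\lceil\nu+1/2\rceil$ points, all known before the round begins. Hessians are needed only in the first round.

On each ball about $x^*$, the maps $g,H,D^3f$ are bounded and Lipschitz with constants depending only on the radius and $\Lambda$. The inverses in (2.1) and (2.2) are bounded in terms of $b$ and the class parameters. Hence, for a fixed number of iterations, the output converges to that of the exact algorithm as $h\to0$, uniformly in $f$ and $n$. Choosing $h$ small in terms of $\varepsilon$ proves the upper bound in (1.4). ♢

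For $\nu=1/2$ we have $q=1$. Superlinear convergence survives because $w$ cannot be large on many separated parts of the spectrum.

**Theorem 2.2.** *Let Assumption 2.1 hold with $\nu=1/2$, and let $m\ge1$. The plain version of Algorithm 2.1, restarted and safeguarded as described in the proof, attains the upper bound in (1.5) with one point per round.*

**Proof.** Here $\mu=K=1$ and $\theta=2/3$. Let $\varepsilon$ be small, let $\Theta$ be a large constant, and put
$$L=\log(1/\varepsilon),\qquad\delta=L^{-1/2}\log^3L,\qquad\kappa=\Theta\delta.$$
Fix the whole sequence of levels $b_i$ generated by $a_0=1$ and $\kappa_k\equiv\kappa$. Then $a_k=\kappa^{(1-\theta^m)k}$, and successive levels have ratio at most $1/2$.

*Regular iterations.* Let $s_l^2$ be the eigenvalues of $A$, with $s_l\ge0$, and let $w_l$ be the corresponding coordinates of $w$. Define
$$\sigma(b)^2=\sum_l\min\{s_l/b,\,b/s_l\}^2w_l^2.$$
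From (2.8) and the definition of $p^b$, for $b\le a$,
$$\|r^b\|_b^*\le2b^2\sigma(b),\qquad|p^a|_b\le\frac{b^2}a\sigma(a),\qquad\|p^b-p^a\|_b\le\sqrt2\,b^2\|(\Pi_b-\Pi_a)w\|.$$
Call an iteration *regular* if $\sigma(b_i)\le\delta$ for $0\le i\le m$ and $\|(\Pi_{b_m}-\Pi_{b_0})w\|\le\delta$. The sum of $\sigma(b)^2$ over all distinct levels is at most $3\rho^2$. The projectors $\Pi_{b_m}-\Pi_{b_0}$ of different iterations are mutually orthogonal. So at most $C\delta^{-2}$ iterations are not regular.

A regular iteration preserves the estimate
$$\|z_i-z^{b_i}\|_{b_i}\le4C_0\delta b_i^2.\tag{2.15}$$
Indeed, let $a=b_0$, $b=b_{i+1}$ and $t=4C_0\delta a$. By (2.4), $\delta a\le b/\Theta$ and $\delta ab_i^2=b^3/\Theta$. Lemma 2.3(ii) bounds the new error by
$$C_0\big(2\delta b^2+C\delta^2ab_i^2/b+C\delta^2ab\big)\le C_0(2+C/\Theta)\delta b^2.$$

*The safeguard.* Group the iterations into blocks of length $J=\lceil\log^2L\rceil$. A block with first level $a$ and last level $b$ starts from an $a$-centered point and proceeds as follows.

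1. Use Lemma 2.2(ii) to obtain a $(c\delta a)$-centered point $y$. This takes $O(\log L)$ iterations.
2. Run Algorithm 2.1 from $y$, with initial level $a$, for $J$ iterations.
3. Test whether $\hat y=z(b^2)$ is $b$-centered. If it is not, return to the starting point of the block and reach a $b$-centered point by Lemma 2.2(ii). This takes $O(J\log L)$ iterations.

Suppose that all iterations of a block are regular. Then (2.15) holds initially by (2.12), and hence throughout the block. At the end,
$$\|\hat y-z^b(b^2)\|_b\le C\delta b^2,\qquad\|\hat y-x^*\|\le C\delta b,\qquad\|\hat y-x^*\|_b\le Cb^2.$$
Consider the identity
$$g(\hat y)+b^2(\hat y-x_0)=[g(\hat y)-A(\hat y-x^*)]+(A+b^2I)(\hat y-z^b(b^2))+r^b(b^2).$$
Each term on the right has dual norm at most $C\delta b^2$; for the first term this follows from (2.7). By (2.5) the test succeeds when $\delta$ is small. Thus at most $C\delta^{-2}$ blocks fail.

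*The count.* A $1$-centered point costs $O(1)$ iterations. By Lemma 2.2(i), we may stop when a block ends at a level below $c\varepsilon$. The number of scheduled iterations is
$$\frac{L+O(1)}{(1-\theta^m)\log(1/\kappa)}+O(J)=\frac{2+o(1)}{1-\theta^m}\frac L{\log L}.$$
Starting and testing the blocks costs $O(L/\log^2L)$ further iterations. The failed blocks cost $O(\delta^{-2}J\log L)=O(L/\log^3L)$. ♢

## 3. Worst-Case Test Problems

We now construct problems on which no deterministic method is faster. Like the test function of [1], they are convex polynomials of degree four. Their cubic terms are arranged so that each round reveals only one new direction, and the source condition limits how far the solution extends in that direction.

**Theorem 3.1.** *Let $\nu\ge1/2$, $m\ge1$ and $\rho,\Lambda>0$. Consider a deterministic method with $N\ge2$ iterations and at most $W$ points per round, where $W$ is independent of the dimension. There is a strongly convex quartic polynomial satisfying Assumption 2.1 for which the output $y$ obeys*
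$$\log\frac1{\|y-x^*\|}\le\begin{cases}Cq^N,&\nu>1/2,\\[2pt] \frac12\big(1-(2/3)^m\big)N\log N+CN,&\nu=1/2.\end{cases}$$
*The constant $C$ does not depend on $W$. Hence the lower bounds in (1.4) and (1.5) hold.*

**Proof.** Take $x_0=0$. Number the rounds $1,\dots,mN$, and regard the output as round $J=mN+1$. Let $\pi(j)=m\lfloor(j-1)/m\rfloor+1$ be the first round of the iteration containing round $j$.

*The scales.* Put
$$\beta=\frac1{12(m+2)},\qquad\gamma=\Big(\frac\beta{20(m+1)}\Big)^{1/2},\qquad a_1=\min\{1,\sqrt{\Lambda/2}\}.$$
For a small constant $\delta$, let $\delta_j=\delta2^{-j}$ if $\mu>1$ and $\delta_j=\delta/\sqrt J$ if $\mu=1$. Define recursively
$$t_j=\delta_ja_j^\mu,\qquad a_{j+1}^{\mu+2}=\gamma\,t_{\pi(j)}a_j^{\mu+1},\qquad c_j=\frac{a_{j+1}^2t_{j+1}}{t_{\pi(j)}t_j}.$$
Then $c_j=\gamma a_j\delta_{j+1}/\delta_j\le\gamma a_j$. If $\pi$ is the first round of an iteration, then
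$$a_{\pi+i}=a_\pi\kappa_\pi^{1-\theta^i}\quad(0\le i\le m),\qquad\kappa_\pi:=\gamma t_\pi/a_\pi\le\delta.\tag{3.1}$$
Hence $a_j$ and $t_j$ decrease, and
$$a_{j+1}/a_j=o(1),\qquad t_{\pi(j)}/a_{j+1}=o(1).\tag{3.2}$$
In this proof, $o(1)$ refers to $\delta\to0$ and is uniform in $j$ and $N$.

*The function.* Write $x=(x^{(1)},\dots,x^{(J)})$, with blocks of dimension $WJ+1$. Let $u_j$ be a unit vector in block $j$, to be chosen later. Put
$$\xi_j=\langle u_j,x\rangle,\qquad Q_j(x)=\xi_{\pi(j)}^2+\xi_j^2+\xi_{j+1}^2,$$
and define
$$f(x)=\frac12\sum_{j=1}^Jd_j\|x^{(j)}\|^2-a_1^2t_1\xi_1+\sum_{j=1}^{J-1}\Big(\frac\beta4Q_j(x)^2-c_j\xi_{\pi(j)}\xi_j\xi_{j+1}\Big).\tag{3.3}$$
We call the terms of the last sum *links*. Choose the numbers $d_j$ so that $x^*=\sum_jt_ju_j$ is stationary. They do not depend on the vectors $u_j$.

At $x^*$, the cubic monomial of link $j$ has absolute value $a_{j+1}^2t_{j+1}^2$. Consider the derivative of $f$ along $u_i$ at $x^*$. The cubic monomial of link $i-1$, or the linear term if $i=1$, contributes $-a_i^2t_i$. The remaining cubic and quartic contributions are $O(m)$ in number, and each is $o(a_i^2t_i)$ by (3.2). Therefore $d_i=(1+o(1))a_i^2$.

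*Smoothness and convexity.* We have $Q_j(h)\le2\|h\|^2$ and $\sum_jQ_j(h)\le(m+2)\|h\|^2$. Hence
$$0\le D^4f[h,h,h,h]=6\beta\sum_jQ_j(h)^2\le\|h\|^4.$$
A symmetric multilinear form on a Euclidean space attains its norm on the diagonal, so $D^3f$ is $1$-Lipschitz.

Write $h_j=\langle u_j,h\rangle$. Along $h$, the second derivative of $\frac\beta4Q_j^2$ is at least $\beta Q_j(x)Q_j(h)$. That of the cubic monomial is at most, in absolute value,
$$2\gamma a_j\big(2|h_j|+|h_{\pi(j)}|\big)\sqrt{Q_j(x)Q_j(h)}\le\beta Q_j(x)Q_j(h)+\frac{5\gamma^2}\beta\big(a_j^2h_j^2+a_{\pi(j)}^2h_{\pi(j)}^2\big).$$
So the links together contribute at least $-\frac14\sum_ja_j^2h_j^2$. For small $\delta$ we have $d_j\ge a_j^2/2$. Thus $f$ is strongly convex, and $x^*$ is its minimizer.

*The source condition.* The span of the $u_j$ is invariant under $H(x^*)$. In this basis, write the restriction as $\hat A=D+E$ with $D=\operatorname{diag}(a_j^2)$. The matrix $E$ has bandwidth $m$, and $E_{ii}=o(a_i^2)$ by (3.2).

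If indices $i<k$ occur in link $j$, this link contributes to $E_{ik}$ at most
$$C\Big(\frac{a_{j+1}^2t_{j+1}^2}{t_it_k}+t_it_k\Big)\le Ca_k^2\frac{t_k}{t_i}\le Ca_k^2\Big(\frac{a_k}{a_i}\Big)^\mu$$
in absolute value. Here we used $k\le j+1$ and $t_i\le t_{\pi(j)}\le a_{j+1}\le a_k$.

Let $\ell=\lceil\nu\rceil$ and $1\le l\le\ell$. The $(i,k)$ and $(k,i)$ entries of $D^{l-1}ED^{-l}$ are bounded by
$$C(a_k/a_i)^{\mu+2-2l}\qquad\text{and}\qquad C(a_k/a_i)^{\mu+2l}.$$
Both exponents are positive, because $l<\nu+1$. Since the matrix is banded, (3.2) gives $\|D^{l-1}ED^{-l}\|\le1/2$ for small $\delta$. Therefore
$$\|D^l\hat A^{-1}D^{1-l}\|=\|(I+D^{l-1}ED^{-l})^{-1}\|\le2.$$
Multiplying these matrices for $l=\ell,\dots,1$ gives $\|D^\ell\hat A^{-\ell}\|\le2^\ell$, that is, $D^{2\ell}\preceq4^\ell\hat A^{2\ell}$.

By the Löwner–Heinz inequality, the power $\nu/\ell\in(0,1]$ preserves the order of positive semidefinite matrices. Thus $\|\hat A^{-\nu}D^\nu\|\le2^\nu$. Since $x^*=D^\nu\sum_j\delta_ju_j$, we obtain $\|\hat A^{-\nu}x^*\|\le2^\nu\delta\le\rho$ for small $\delta$. The case $l=1$ and the bound $d_j\le2a_j^2$ give $\|H(x^*)\|\le2a_1^2\le\Lambda$. So Assumption 2.1 holds for every choice of the $u_j$.

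*Choosing the directions.* When the method has selected the points of round $k$, choose $u_k$ orthogonal to all points of rounds $1,\dots,k$. The block dimension permits this. The later vectors are chosen by the same rule, so $\xi_j=0$ for all $j\ge k$ at every point of round $k$.

We check that the answers in round $k$ depend only on $u_1,\dots,u_k$. This is clear for the first two terms of (3.3) and for the links $j<k$. For a link $j\ge k$ there are two cases.

Case (1): $\pi(j)\ge k$. All its variables vanish, so its value, gradient and Hessian are zero.

Case (2): $\pi(j)<k$. Then round $k$ is not the first round of an iteration, so no Hessian is returned. Since $\xi_j=\xi_{j+1}=0$, the value and gradient of the link are those of $\frac\beta4\xi_{\pi(j)}^4$.

The construction is therefore consistent. The output is orthogonal to $u_J$, so $\|y-x^*\|\ge t_J$.

*The size of $t_J$.* Put $L_k=\log(1/a_{mk+1})$. By (3.1),
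$$L_{k+1}=qL_k+(1-\theta^m)\log\frac1{\gamma\delta_{mk+1}}.$$
If $\mu>1$, then $q>1$ and the last term is $O(k+1)$, so $L_N\le Cq^N$. If $\mu=1$, then $q=1$ and $L_N=\frac12(1-\theta^m)N\log N+O(N)$. Finally, $\log(1/t_J)=\mu L_N+O(N)$, which proves the theorem. ♢

## 4. Concluding Remarks

For convex functions with Lipschitz third derivative under a source condition with $\nu\ge1/2$, formulas (1.4) and (1.5) give the exact worst-case value of any fixed number of correction rounds. The hard problems are quartic polynomials, so bounds on derivatives of order five or more would not improve these rates. The results are uniform over the class, and an individual problem may eventually converge faster.

The algorithm assumes exact arithmetic and knowledge of the class parameters. It reuses the Hessian, but changes the shift at each correction. The lower bounds concern deterministic methods. We have not determined the optimal order with a single point per round outside the cases listed in Theorems 2.1 and 2.2.
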